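\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{enumitem}

\newtheorem{defi}{\textbf{Definition}}
\newtheorem{thom}{\textbf{Theorem}}
\newtheorem{lema}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{rek}{\textbf{Remark}}
\newtheorem{pbm}{\textbf{Problem}}

\newcommand{\Str}{\mathcal{S}}
\newcommand{\BR}{\mathbb{B}}
\newcommand{\GB}{\mathcal{G}_{\textup{B}}}
\newcommand{\GN}{\mathcal{G}_{\textup{N}}}
\newcommand{\GST}{\mathcal{G}_{\textup{ST}}^{\textup{J}}}
\newcommand{\GWR}{\mathcal{G}_{\textup{WR}}^{\textup{J}}}
\newcommand{\QB}{\mathbb{Q}_{\textup{B}}^{\#}}
\newcommand{\QN}{\mathbb{Q}_{\textup{N}}^{\#}}
\newcommand{\QST}{\mathbb{Q}_{\textup{ST}}^{\textup{J}\#}}
\newcommand{\QWR}{\mathbb{Q}_{\textup{WR}}^{\textup{J}\#}}

\begin{document}

\title{Self-Play and Preferred Strategies in Two-Player Symmetric Games:
A Short Proof via Closed Sets}
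\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-player symmetric game, strategies can be evaluated on a digraph of
single strategies, whereas self-play walks on a digraph of joint strategies.
Yan, Zhang, Deng, Duan, Shi and Zhong proved that, if the game has no self
best-response strategies and no mutual best-response pairs, then the sink
equilibria of the best-response digraph and those of strictly best-response
self-play contain the same strategies. This paper gives a short,
self-contained proof. First, we observe that the strategies adopted inside a
joint sink equilibrium form a set closed under best responses. Then, two
consecutive moves identify this set as a sink equilibrium. No paths are
transferred between the digraphs, and no cases are distinguished. The same
argument determines the learnt strategies when the hypothesis is dropped.
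Finally, we give brief proofs of the companion theorems and an example.
\end{abstract}

\begin{IEEEkeywords}
Game theory, symmetric games, self-play, sink equilibrium, closed sets
\end{IEEEkeywords}

\section{Introduction}

\emph{Problem description and motivation:} A player who enters a competition
must often fix a strategy without seeing that of the opponent. The player then
needs a criterion that says which strategies are good, and a training procedure
that finds them. For two-player symmetric games, Yan \emph{et al.}~\cite{yan}
proposed the best-dominating (BD) metric as the criterion and strictly
best-response self-play as the procedure. Their main theorem
\cite[Theorem~1]{yan} states that the two select the same strategies, under a
hypothesis that amounts to the absence of pure Nash equilibria. The purpose of
this paper is to prove that theorem more simply, in its full generality and in
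particular with arbitrary payoff ties.

\emph{Literature review:} Sink equilibria were introduced by Goemans
\emph{et al.}~\cite{goemans}. They underlie the evaluation methods of
\cite{alpharank,policy}, and their role in game dynamics is surveyed in
\cite{biggar}. Reasoning with minimal sets closed under best responses is
older. Basu and Weibull~\cite{basu} defined such sets for responses to mixed
beliefs, and Hurkens~\cite{hurkens} showed that a learning process with bounded
memory settles in one of them. We borrow this point of view, for responses to
pure strategies.

When best responses are unique, two-player best-response dynamics alternates
between the players and ends in a pure equilibrium or a cycle; see, e.g.,
\cite{amiet}. Karelas \emph{et al.}~\cite{karelas} recently studied these
cycles in random symmetric games, where each cycle is either its own mirror
image or gives the two players disjoint sets of strategies. Ties have
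probability zero in these models. With ties, a sink equilibrium need not be a
cycle.

The closest work is \cite{yan} itself, which contains the only earlier proof of
the theorem that we know.\footnote{Numbering and comparisons refer to the arXiv
text of \cite{yan}. We have not seen the full text of the journal version.}
That proof starts from a two-part structural lemma and establishes each of two
inclusions by contradiction, one of them in three cases. Along the way, it
twice lifts a path of strategies to a path of joint strategies and once
projects a path back. We keep two of its elementary observations and prove them
again: a product set built from a sink equilibrium cannot be left, and the
hypothesis makes the best response to a best response a strict improvement.

\emph{Contributions:} This paper provides the following.
\begin{enumerate}[label=(\roman*)]
\item We prove \cite[Theorem~1]{yan} through a single chain of inclusions
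(Theorem~\ref{thm:main}). The new step is to consider the strategies
\emph{adopted by the moves} inside a joint sink equilibrium. This removes the
structural lemma, the path constructions and the cases.

\item We deduce a formula for the strategies learnt by strictly best-response
self-play in every finite two-player symmetric game (Corollary~\ref{cor:all}).
Outside its hypothesis, \cite{yan} gives two counterexamples to the theorem.

\item For completeness, we also prove Theorems~2--4 of \cite{yan}. For
Theorems~2 and~4 we only condense the original ideas. For Theorem~3, a direct
observation replaces the original edge-insertion argument.
\end{enumerate}

\emph{Paper organisation:} Section~\ref{sec:problem} fixes the class of games
and the question. Section~\ref{sec:digraphs} recalls the digraphs used for
evaluation and learning. Section~\ref{sec:bridges} proves the theorems,
Section~\ref{sec:example} works through an example, and
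Section~\ref{sec:conclusion} concludes.

\noindent\textbf{Notations.} For a set $K$ of pairs of strategies, $K^{\#}$ is
the set of strategies that occur in either coordinate of some pair in $K$. We
write $\bm{1}$ for the all-ones column vector, $\bm{e}_k$ for the $k$-th unit
column vector and $\otimes$ for the Kronecker product. The symbols in
Table~\ref{tab:notation} agree with those of \cite{yan}.

\begin{table}
\caption{Notation Table}
\label{tab:notation}
\centering
\begin{tabular}{p{.2\linewidth} p{.66\linewidth}}
\hline
Symbol & Description \\
\hline
$\Str$ & Common strategy set \\
$\BR(c)$ & Best responses to $c$ \\
$\GB$, $\GN$ & Evaluation digraphs on $\Str$ \\
$\QB$, $\QN$ & Strategies in their sink equilibria \\
$\GST$, $\GWR$ & Learning digraphs on $\Str\times\Str$ \\
$\QST$, $\QWR$ & Strategies occurring in their sink equilibria \\
\hline
\end{tabular}
\end{table}

\section{Problem Statement}\label{sec:problem}

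\subsection{Two-Player Symmetric Normal-Form Games}

A two-player symmetric normal-form game (S-NFG) $G$ consists of a finite
nonempty strategy set $\Str$ and payoffs
$J^1,J^2:\Str\times\Str\to\mathbb{R}$ with $J^2(c,a)=J^1(a,c)$. Thus either
player earns $J^1(a,c)$ by using $a$ against $c$. This covers the games that
\cite{yan} derives from stochastic games. The \emph{best responses} to $c$,
which are the same for both players, form the nonempty set
\[
\BR(c)=\operatorname*{arg\,max}_{a\in\Str}J^1(a,c).
\]

\begin{defi}[Pure Nash equilibrium]
A joint strategy $(a,b)\in\Str\times\Str$ is a \emph{pure Nash equilibrium
(PNE)} if $a\in\BR(b)$ and $b\in\BR(a)$. In that event, $a$ is called a
\emph{self best-response strategy} if $a=b$, and $\{a,b\}$ a \emph{mutual
best-response pair} if $a\neq b$.
\end{defi}

\subsection{Problem of Interest}

Evaluation takes place on $\Str$ and learning on $\Str\times\Str$, so their
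outcomes have to be compared.

\begin{pbm}[Evaluation versus learning]
Relate the strategies that self-play can use in the long run to the strategies
that a metric prefers.
\end{pbm}

\section{Strategy Evaluation and Learning}\label{sec:digraphs}

This section makes the problem precise. The four digraphs, the metrics and the
variants of self-play are those of \cite{yan}.

\subsection{Sink Equilibrium}

\begin{defi}[Closed set and sink equilibrium]
A set of nodes of a finite digraph is \emph{closed} if no edge leaves it. A
\emph{sink equilibrium (SE)} \cite{goemans} is a nonempty closed set whose
nodes can all reach one another, that is, a strongly connected component
without outgoing edges.
\end{defi}

The following standard facts are all the graph theory we need.

\begin{lema}[SEs and closed sets]\label{lem:closed}
In a finite digraph,
\begin{enumerate}[label=(\roman*)]
\item\label{itm:contains} every nonempty closed set contains an SE;
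\item\label{itm:meets} an SE that meets a closed set lies inside it. In
particular, two SEs that meet are equal.
\end{enumerate}
\end{lema}

\begin{proof}
Regarding \ref{itm:contains}, take a minimal nonempty closed subset $M$. The
nodes reachable from any node of $M$ form a nonempty closed subset of $M$,
hence all of $M$. Regarding \ref{itm:meets}, the whole SE is reachable from a
common node.
\end{proof}

\subsection{Strategy Evaluation}

\begin{defi}[Evaluation digraphs]
On the node set $\Str$, the \emph{best-response digraph} $\GB$ has the edges
$a\to b$ with $b\in\BR(a)$. The \emph{non-dominated digraph} $\GN$ has the
edges $a\to b$ such that $J^1(b,c)\ge J^1(a,c)$ for some $c\in\Str$.
\end{defi}

Let $\QB$ and $\QN$ be the unions of the SEs over $\GB$ and $\GN$. A \emph{BD
metric} ranks the strategies in $\QB$ above all others, and a
\emph{non-dominated (ND) metric} does the same for $\QN$. These strategies are
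said to be \emph{preferred} under the respective metric.

\subsection{Strategy Learning}

\begin{defi}[Learning digraphs]
The digraphs $\GST$ and $\GWR$ have node set $\Str\times\Str$. Their edges are
\emph{moves}, in which one player drops a strategy $a$ and \emph{adopts} a
strategy $b\neq a$ while the opponent keeps a strategy $c$. The \emph{strictly
best-response digraph} $\GST$ has the moves with $b\in\BR(c)$ and
$J^1(b,c)>J^1(a,c)$. The \emph{weakly better-response digraph} $\GWR$ has the
moves with $J^1(b,c)\ge J^1(a,c)$.
\end{defi}

In $\GST$, therefore, a player who is best responding cannot move, and a player
who is not can adopt any best response. The nodes of $\GST$ without outgoing
edges are exactly the PNEs.

\emph{Strictly best-response} and \emph{weakly better-response self-play} walk
on $\GST$ and $\GWR$ from an arbitrary start and return the last few joint
strategies visited. As in \cite[Section~IV-A]{yan}, a run is assumed to be long
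enough for these to lie in an SE. The sets of strategies that can be learnt are
then $\QST$ and $\QWR$, defined as the unions of the sets $K^{\#}$ for the SEs
$K$ over $\GST$ and $\GWR$, respectively.

\section{Bridges via Closed Sets}\label{sec:bridges}

We first prove the main theorem, using nothing beyond the definitions and
Lemma~\ref{lem:closed}. Then we remove its hypothesis and turn to the companion
results.

\subsection{Learning Preferred Strategies}

\begin{thom}[BD metric and strict best responses]\label{thm:main}
Let $G$ be a two-player S-NFG with no self best-response strategies and no
mutual best-response pairs, i.e., with no PNE. Then the SEs over $\GB$ are
exactly the sets $K^{\#}$, where $K$ is an SE over $\GST$. In particular,
$\QB=\QST$.
\end{thom}

\begin{proof}
The moves of $\GST$ have two properties.
\begin{enumerate}[label=(\alph*)]
\item\label{itm:square} If $Q$ is closed in $\GB$, then $Q\times Q$ is closed
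in $\GST$. Indeed, a move from $Q\times Q$ adopts a best response to a strategy
in $Q$.
\item\label{itm:reply} After a move adopting $a$, the opponent can adopt any
$b\in\BR(a)$. Indeed, the mover is now best responding and the joint strategy
is not a PNE, so the opponent is not best responding.
\end{enumerate}

Let $K$ be an SE over $\GST$, and let $T$ be the set of strategies adopted by
moves in $K$. Every node of $K$ admits a move and no move leaves $K$, so $T$ is
nonempty and, by \ref{itm:reply}, closed in $\GB$. By
Lemma~\ref{lem:closed}\ref{itm:contains}, $T$ contains an SE $Q$ over $\GB$.
Take a move in $K$ adopting some $a\in Q$, and let the opponent answer with
some $b\in\BR(a)\subseteq Q$. The resulting joint strategy lies in both $K$ and
$Q\times Q$, so $K\subseteq Q\times Q$ by \ref{itm:square} and
Lemma~\ref{lem:closed}\ref{itm:meets}. Hence
\begin{equation}\label{eq:chain}
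Q\subseteq T\subseteq K^{\#}\subseteq Q,
\end{equation}
and $K^{\#}$ is an SE over $\GB$.

Conversely, if $Q$ is an SE over $\GB$, then the closed set $Q\times Q$
contains an SE $K$ over $\GST$. As just shown, $K^{\#}$ is an SE over $\GB$. It
lies in $Q$, so it equals $Q$.
\end{proof}

The derivation of \eqref{eq:chain} uses the hypothesis only at the nodes of
$K$. It therefore also tells us what is learnt in games that do have a PNE.

\begin{cor}[Learnt strategies in all S-NFGs]\label{cor:all}
Let $G$ be any two-player S-NFG and $P$ its set of PNEs. Then $\QST$ is the
union of $P^{\#}$ and of those SEs $Q$ over $\GB$ for which $Q\times Q$
contains no PNE.
\end{cor}

\begin{proof}
Each PNE is by itself an SE over $\GST$, and these SEs contribute $P^{\#}$. Any
other SE $K$ contains no PNE, so \ref{itm:reply} holds for moves in $K$, and
\eqref{eq:chain} shows that $Q=T=K^{\#}$ is an SE over $\GB$. For every
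$a\in Q$ and $b\in\BR(a)$, property \ref{itm:reply} puts $(a,b)$ or $(b,a)$ in
$K$, so $a\notin\BR(b)$. Thus $Q\times Q$ contains no PNE.

Conversely, let $Q$ be an SE over $\GB$ with no PNE in $Q\times Q$. The closed
set $Q\times Q$ contains an SE $K$, which has no PNE, and $K^{\#}=Q$ as before.
\end{proof}

We next consider the ND metric. The following lemma and theorem are
\cite[Lemma~3 and Theorem~2]{yan}, with the dominance argument of that paper
shortened by Lemma~\ref{lem:closed}.

\begin{lema}[Dominance in $\GN$]\label{lem:dominance}
For any two-player S-NFG, $\GN$ has exactly one SE $Q$, and
\begin{equation}\label{eq:dominance}
J^1(a,c)>J^1(b,c)\quad\text{for all } a\in Q,\ b\notin Q,\ c\in\Str.
\end{equation}
\end{lema}

\begin{proof}
Let $Q$ be any SE over $\GN$. Condition \eqref{eq:dominance} says precisely
that no edge leaves $Q$. It also gives every $b\notin Q$ an edge into $Q$. So
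every SE meets $Q$, and hence equals $Q$.
\end{proof}

\begin{thom}[ND metric and weak better responses]\label{thm:weak}
Every two-player S-NFG satisfies $\QWR\subseteq\QN$. Equality holds if $\QN$ is
a singleton, and there is a game for which the inclusion is strict.
\end{thom}

\begin{proof}
Let $Q=\QN$. By \eqref{eq:dominance}, in $\GWR$ a player can always move from
outside $Q$ into $Q$, and never from $Q$ to the outside. Thus $Q\times Q$ is
closed and reachable from every node. Every SE meets it and therefore lies in
it, which gives $\QWR\subseteq Q$. As $\QWR$ is nonempty, equality holds if
$|Q|=1$.

For strictness, take $\Str=\{0,1\}$ and $J^1(a,c)=ac$. The two strategies tie
against $0$, so $\QN=\{0,1\}$. In $\GWR$, the node $(1,1)$ is reachable from
every node and has no outgoing edge, so $\QWR=\{1\}$.
\end{proof}

\subsection{Comparing Two Metrics}

The first inclusion below is \cite[Theorem~3]{yan}. The second is
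\cite[Corollary~1]{yan} without its hypothesis.

\begin{thom}[BD and ND metrics]\label{thm:compare}
Every two-player S-NFG satisfies $\QB\subseteq\QN$ and $\QST\subseteq\QN$.
\end{thom}

\begin{proof}
By \eqref{eq:dominance}, $\QN$ contains all best responses. So it is closed in
$\GB$ and meets every SE over $\GB$, whence $\QB\subseteq\QN$. The strategies
of a PNE are best responses too, so Corollary~\ref{cor:all} gives the second
inclusion.
\end{proof}

\subsection{Adjacency Matrices}

The last result is \cite[Theorem~4]{yan}. Let $\Str=\{1,\dots,n\}$, give the
joint strategy $(i,j)$ the index $(i-1)n+j$, and let $\bm{A}=(\alpha_{ij})$ be
the adjacency matrix of $\GB$.

\begin{thom}[Adjacency matrix of $\GST$]\label{thm:matrix}
For any two-player S-NFG, the adjacency matrix of $\GST$ is
\[
\sum_{k=1}^n\big(\bm{e}_k\bm{e}_k^\top\otimes\bar{\bm{A}}_k
+\bar{\bm{A}}_k\otimes\bm{e}_k\bm{e}_k^\top\big),
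\]
where $\bar{\bm{A}}_k=\bm{1}\bm{e}_k^\top\bm{A}
-\bm{A}^\top\bm{e}_k\bm{e}_k^\top\bm{A}$.
\end{thom}

\begin{proof}
The $(i,j)$ entry of $\bar{\bm{A}}_k$ is $(1-\alpha_{ki})\alpha_{kj}$. This is
$1$ if $i\notin\BR(k)$ and $j\in\BR(k)$, that is, if a player facing $k$ can
move from $i$ to $j$, and it is $0$ otherwise. So the two terms with index $k$
record the moves $(k,i)\to(k,j)$ and $(i,k)\to(j,k)$, respectively, and the sum
records each move once.
\end{proof}

\section{Numerical Example}\label{sec:example}

This section illustrates the argument on a game with ties. Let
$\Str=\{1,\dots,8\}$, and set $J^1(a,c)=1$ if $a$ belongs to the set $\BR(c)$
listed below and $J^1(a,c)=0$ otherwise:
\[
\begin{aligned}
\BR(1)&=\{2\}, & \BR(2)&=\{3,4\},\\
\BR(3)&=\{1\}, & \BR(4)&=\{1\},\\
\BR(5)&=\{1,5\}, & \BR(6)&=\{6,7\},\\
\BR(7)&=\{8\}, & \BR(8)&=\{6\}.
\end{aligned}
\]
The SEs over $\GB$ are $Q_1=\{1,2,3,4\}$ and $Q_2=\{6,7,8\}$, and the PNEs are
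$(5,5)$ and $(6,6)$.

The game restricted to $Q_1$ satisfies the hypothesis of
Theorem~\ref{thm:main}. Its joint SE $K$ has ten nodes and is the union of the
two cycles
\[
\begin{aligned}
(1,2)&\to(k,2)\to(k,1)\to(2,1)\\
&\to(2,k)\to(1,k)\to(1,2),\qquad k\in\{3,4\}.
\end{aligned}
\]
The adopted strategies are $T=\{1,2,3,4\}=K^{\#}=Q_1$, in agreement with
\eqref{eq:chain}. For the whole game, Corollary~\ref{cor:all} gives
\[
\QST=\{1,2,3,4,5,6\},\quad \QB=\{1,2,3,4,6,7,8\}.
\]
Strategy $5$ can be learnt but is not preferred, while $7$ and $8$ are
preferred but cannot be learnt. Both failures described in
\cite[Lemma~1]{yan} thus occur in one game.

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the theorem of Yan \emph{et al.} that, in two-player
symmetric games without a PNE, the strategies that strictly best-response
self-play can learn are exactly those preferred under the BD metric. The
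strategies adopted in a joint SE form a closed set, that set contains an SE
$Q$, and two moves confine the joint SE to $Q\times Q$. Since the argument
examines one joint SE at a time, it also determined the learnt strategies in
games with a PNE. The results on the ND metric followed from the same two facts
about closed sets.

\end{document}
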